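\documentclass[technote]{IEEEtran}

\usepackage{amsmath,amssymb,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\rk}{\mathrm{rk}}
\newcommand{\F}{\mathrm{GF}(q)}

\begin{document}
\title{On the Error Probability of Rank Metric Codes Beyond the
Singleton Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound from below the error probability of rank metric codes of
$m\times n$ matrices over $\F$, $n\le m$, for every decoder, assuming
that errors of equal rank are equiprobable. We first relate errors to
row and column erasures by a Kakeya-type estimate. We then derive a
form of the Singleton bound that tolerates rare erasure failures. For
$m=n$ and $2\le t\le n/2$, it follows that a linear code with more
than $q^{n(n-2t)}$ codewords fails on errors of rank $t$ with
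probability at least $q^{-3t^2/2-O(n)}$, whereas $q^{-t^2+O(1)}$ is
attainable just above that size. More generally, suppose that a
maximum rank distance code of minimum distance at least $3$ has error
probability $P$ under minimum distance decoding. Then every linear
code of the same size has error probability at least
$P^{3/2}q^{-O(n)}$, and every code of the same size at least
$P^{3}q^{-O(n)}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Codes in the rank metric go back to Delsarte \cite{delsarte},
Gabidulin \cite{gabidulin}, and Roth \cite{roth}. They are used
against crisscross errors in storage \cite{roth} and against corrupt
packets in network coding \cite{skk08}. Their worst-case theory is
settled by the Singleton bound. For $2t<n\le m$, a code of $m\times n$
matrices over $\F$ that corrects every error of rank at most $t$ has
at most $q^{m(n-2t)}$ codewords, and maximum rank distance (MRD) codes
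have exactly that many.

Much less is known about random errors. For equiprobable errors of a
given rank, Gadouleau and Yan \cite{gy} showed that the bounded
distance decoder of an MRD code miscorrects with probability
$O(q^{-t^2})$, and they extended this bound to all codes in
\cite{gy2}. The exponent arises because the decoding balls of an MRD
code fill only a fraction of about $q^{-t(m-n+t)}$ of the space. The
unused space lets larger codes correct \emph{most} errors of rank $t$,
and the capacity is indeed $(m-t)(n-t)+O(1)$ symbols
\cite{montanari,skk10}. A random linear code lying $\Delta$ symbols
below capacity has error probability $O(q^{-\Delta})$. For square
matrices, Tan, Balzano, and Draper \cite{tan} proved that this
exponent is exact for the random ensemble. These results do not say
whether some other code is far more reliable.

In this paper, we study the \emph{smallest} error probability that a
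code beyond the Singleton bound can have. Let the error have rank $u$,
$2\le u<n$. Consider a code that is at least twice as large as the
Singleton bound for radius $u$ allows, and that lies $\Delta\ge0$
symbols below $(m-u)(n-u)$. Our main result is that every decoder is
unsuccessful with probability at least
\[
 q^{-\gamma\Delta-O(n)},\qquad \gamma=1+\frac{n}{4m-2n}\le\frac32,
\]
if the code is linear, and at least $q^{-2\gamma\Delta-O(n)}$ in
general. The implied constants are absolute. Hence the error exponent
of MRD codes of minimum distance at least $3$ is optimal up to the
factor $\gamma$ among linear codes, and $2\gamma$ among all codes,
apart from a term $O(n)$. This holds for every distribution of the
rank of the error.

Several comments on these bounds are in order.
\begin{enumerate}
\item For square matrices and $\sqrt n\ll t\le n/2$, the exponent
$t^2$ of \cite{gy} turns out to be a property of the channel. At the
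Singleton bound, errors of rank $t$ can always be corrected. With one
more information symbol, the best possible error probability is
$q^{-\Theta(t^2)}$.

\item We know of no published converse of this order. The error is
uniform on a sphere, so comparing volumes gives nothing below
capacity. For $m=n$, one neighbor at distance $2t$ contributes only
about $q^{-t(2n-3t)}$. Counting neighbors is not enough either,
because their error events may overlap. This obstacle is familiar from
the binary symmetric channel \cite{barg}; see \cite{dalai} for other
channels with a positive zero-error capacity.

\item For $n/2\le u<n$ we obtain the exact exponent $\Delta+O(n)$ for
all codes. For linear codes with $m/n$ tending to a limit greater than
$1$, we obtain the exact slope of the reliability function at
capacity. We do not determine the exponent in general, and we do not
know whether the factors $\gamma$ and $2\gamma$ can be replaced by
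$1$.
\end{enumerate}

Our proof has two steps. The first shows that errors of rank $u$ are
at least as harmful as $u$ row erasures together with $u$ column
erasures, up to a factor $2^{O(n)}$ in probability. Each harmful
erasure pattern yields many harmful errors on a line, and the method
of \cite{dvir,dkss,eot} for Kakeya sets limits the overlap of these
lines. The second step adapts Delsarte's Fourier analysis of rank
metric codes \cite{delsarte}. The moments of the dual distance
distribution cannot be used directly, since rare erasure patterns may
dominate them. We reweight this distribution by following the erasures
one at a time and discarding each codeword as soon as it becomes
ambiguous.

Section~\ref{sec:prelim} fixes the notation and the channel model, and
Section~\ref{sec:comb} contains three combinatorial lemmas. In
Section~\ref{sec:erasures}, we carry out the two steps above. The
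bounds on the error probability and the comparison with MRD codes are
given in Section~\ref{sec:main}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $n\le m$, and a code is a nonempty set $C\subseteq
\F^{m\times n}$. The distance between ${\bf X}$ and ${\bf X}'$ is
$\rk({\bf X}-{\bf X}')$. We call $C$ \emph{linear} if it is a subspace
over $\F$. This includes the codes that are linear over
$\mathrm{GF}(q^m)$. A code of minimum distance $d$ satisfies the
Singleton bound $|C|\le q^{m(n-d+1)}$, and it is MRD if equality
holds. Linear MRD codes exist for all $1\le d\le n$
\cite{delsarte,gabidulin,roth}. We write $z^+=\max\{z,0\}$.

For integers $k,b\ge0$, let $A(k,b)=\prod_{i=0}^{b-1}(q^k-q^i)$. This
is the number of linearly independent $b$-tuples in a space of
dimension $k$, and it is zero for $b>k$. Let ${k\brack
b}=A(k,b)/A(b,b)$ and $K_q=\prod_{j\ge1}(1-q^{-j})$, so that $K_q\ge
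K_2>0.288$. There are $N_u={n\brack u}A(m,u)$ matrices of rank $u$,
and $V_u=\sum_{i\le u}N_i$ of rank at most $u$. For $b\le k$ and $u\le
n$, we have \cite{gy}
\begin{gather}
 K_qq^{kb}<A(k,b)\le q^{kb},\qquad
 {k\brack b}<K_q^{-1}q^{b(k-b)},\label{eq:A}\\
 V_u<K_q^{-1}q^{u(m+n-u)}.\label{eq:V}
\end{gather}

A uniformly chosen codeword ${\bf X}\in C$ is sent and ${\bf X}+{\bf
E}$ is received, where ${\bf E}$ is independent of ${\bf X}$ and
uniform among the matrices of rank $u$. The \emph{error probability}
$P(C;u)$ is the minimum, over all decoders, of the probability that
the output is not ${\bf X}$. It thus counts both decoder errors and
decoder failures, and the decoder may depend on $u$. We measure the
gap to capacity by
\begin{equation}\label{eq:Delta}
 \Delta=(m-u)(n-u)-\log_q|C|.
\end{equation}

We call a received word \emph{ambiguous} if at least two codewords lie
at distance exactly $u$ from it. Given the received word, all such
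codewords are equally likely. Therefore $P(C;u)$ is at least half the
probability that the received word is ambiguous.

\section{Combinatorial Results}\label{sec:comb}

The first lemma will let us pass from the left kernel of a matrix to
its right kernel. The other two will let us pass from erasures to
errors.

\begin{lemma}\label{lemma:expansion}
For integers $\sigma\ge0$ and $v\ge1$, there are real numbers
$c_0,\ldots,c_v$ such that $A(k-\sigma,v)=\sum_{b=0}^vc_bA(k,b)$ for
all $k\ge\sigma$, and
\[
 \sum_{b=0}^v|c_b|\,q^{\sigma b}<5q^{v(v-1)/2}.
\]
\end{lemma}
\begin{IEEEproof}
The $q$-binomial theorem \cite{goldman} states that
\[
 \prod_{i<v}(x-q^iz)=\sum_{b=0}^v{v\brack b}
 \prod_{i<b}(x-q^iy)\prod_{i<v-b}(y-q^iz),
\]
where all products start at $i=0$. Taking $x=q^{k-\sigma}$,
$y=q^{-\sigma}$, and $z=1$ gives the expansion with
\[
 c_b={v\brack b}q^{-\sigma b}\prod_{i<v-b}(q^{-\sigma}-q^i).
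\]
Thus $|c_b|q^{\sigma b}\le{v\brack b}\prod_{i<v-b}q^i$. By the same
theorem with $(x,y,z)=(1,0,-1)$, these bounds add up to
$\prod_{i<v}(1+q^i)$. The claim follows from
$\prod_{i\ge0}(1+2^{-i})<5$.
\end{IEEEproof}

\begin{lemma}\label{lemma:invertible}
Let $u\ge2$ and ${\bf T}_1,{\bf T}_2\in\F^{u\times u}$. For a uniform
${\bf T}\in\F^{u\times u}$, the matrices ${\bf T}+{\bf T}_1$ and ${\bf
T}+{\bf T}_2$ are both invertible with probability at least $1/28$.
\end{lemma}
\begin{IEEEproof}
Choose the columns of ${\bf T}$ in turn. To keep the columns of both
matrices independent, the $k$-th column has to avoid two affine
subspaces of dimension $k-1$. For $q\ge3$, the probability is
therefore at least $\prod_{i\ge1}(1-2\cdot3^{-i})\ge2/9$.

For $q=2$, the first $u-2$ steps succeed with probability at least
$\prod_{i\ge3}(1-2^{1-i})=2K_2>4/7$. The first $u-2$ columns of the
two matrices then span two subspaces of codimension $2$, which have a
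common complement $\mathcal Z$. Fix the last two columns of ${\bf T}$
modulo $\mathcal Z$. What remains to be chosen is a uniform $2\times2$
matrix ${\bf D}$. After projecting onto $\mathcal Z$ along each of the
two subspaces, the requirement is that ${\bf D}+{\bf D}_1$ and ${\bf
D}+{\bf D}_2$ be invertible, for some fixed ${\bf D}_1,{\bf D}_2$.

The sums of ${\bf I}$ with the invertible matrices ${\bf I}$,
$\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, and
$\left(\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right)$ have ranks
$0$, $1$, and $2$. Since matrices of equal rank are equivalent, ${\bf
D}_1+{\bf D}_2$ is a sum of two invertible matrices. Hence at least
one of the $16$ values of ${\bf D}$ succeeds.
\end{IEEEproof}

The next lemma is a Kakeya-type bound with an explicit dependence on
the dimension. It combines the method of multiplicities of Dvir,
Kopparty, Saraf, and Sudan \cite{dkss} with the random rotation
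argument used in \cite{eot}.

\begin{lemma}\label{lemma:kakeya}
Let $Q\ge4$ be a prime power, $n\ge2$, and $0<\theta\le1$. Let
$\mathcal D,\mathcal E\subseteq\mathrm{GF}(Q)^n$ with ${\bf
0}\notin\mathcal D$. Suppose that for each ${\bf p}\in\mathcal D$,
some line with direction ${\bf p}$ has at least $\theta Q$ points in
$\mathcal E$. Then
\[
 |\mathcal E|\ge\frac{|\mathcal D|}{2\,(2+1/\theta)^n}.
\]
\end{lemma}
\begin{IEEEproof}
We first show that $|\mathcal D|\ge Q^n/2$ implies $|\mathcal E|\ge
Q^n/(2+1/\theta)^n$. Otherwise, $|\mathcal E|<(\beta Q)^n$ for some
$0<\beta<1/(2+1/\theta)$. For a large integer $\ell$ and
$D=\lfloor\beta Q\ell\rfloor$, we then have
$\binom{D+n}{n}>|\mathcal E|\binom{\ell+n-1}{n}$. Hence some nonzero
polynomial $g$ of degree $e\le D$ vanishes with multiplicity at least
$\ell$ on $\mathcal E$. Let $g_e$ be its homogeneous part of degree
$e$.

Take a Hasse derivative of $g$ of total order
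$w<\ell(1-\beta/\theta)$, and restrict it to the line ${\bf
a}+\lambda{\bf p}$ given for ${\bf p}\in\mathcal D$. The restriction
has at least $(\ell-w)\theta Q>D$ zeros counted with multiplicity, so
it is the zero polynomial. For $w\le e$, its coefficient of
$\lambda^{e-w}$ is the same derivative of $g_e$ evaluated at ${\bf
p}$, and for $w>e$ that derivative is identically zero. Thus $g_e$ has
multiplicity at least $\ell(1-\beta/\theta)$ at each point of
$\mathcal D$. The multiplicities of a nonzero polynomial of degree $e$
on $\mathrm{GF}(Q)^n$ add up to at most $eQ^{n-1}$ \cite{dkss}. This
gives $(1-\beta/\theta)/2\le\beta$, contrary to the choice of $\beta$.

Now let $|\mathcal D|=\delta Q^n>0$, and apply
$\lceil1/\delta\rceil\le2/\delta$ independent uniform invertible
linear maps to $\mathcal D$ and $\mathcal E$. The union of the images
of $\mathcal D$ has expected size at least $(1-\exp(-1))(Q^n-1)\ge
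Q^n/2$. For some choice of the maps, the first part therefore applies
to the two unions and gives $(2/\delta)|\mathcal E|\ge
Q^n/(2+1/\theta)^n$.
\end{IEEEproof}

\section{Properties of Codes under Erasures}\label{sec:erasures}

Erasures in the rank metric are errors whose row space or column space
is known to the receiver (see \cite{skk08}). They are easier to
analyze than errors, because the matrices that they hide form a linear
space.

\subsection{Row and column erasures}

\begin{definition}\label{def:erasure}
For subspaces $\mathcal U\subseteq\F^n$ and $\mathcal
W\subseteq\F^m$, let $S(\mathcal U,\mathcal W)$ be the set of sums of
a matrix with all rows in $\mathcal U$ and a matrix with all columns
in $\mathcal W$. The pair $(\mathcal U,\mathcal W)$ \emph{confuses}
${\bf X}\in C$ if ${\bf X}'-{\bf X}\in S(\mathcal U,\mathcal W)$ for
some other codeword ${\bf X}'$. We denote by $\epsilon(C;u)$ the
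probability of this event when ${\bf X}$, $\mathcal U$, and $\mathcal
W$ are independent and uniform, with $\dim\mathcal U=\dim\mathcal
W=u$.
\end{definition}

The matrices with all rows in $\mathcal U$ form an elementary linear
subspace in the sense of \cite{gy}, and $S(\mathcal U,\mathcal W)$ is
a two-sided version of it.

\begin{proposition}[Errors and erasures]\label{prop:errors_erasures}
For every code $C$ and $2\le u<n$,
\[
 P(C;u)\ge\frac{\epsilon(C;u)}{4\cdot30^n}.
\]
\end{proposition}
\begin{IEEEproof}
The column space $\mathcal W$ of the error is uniform. Fix it, along
with ${\bf X}$ and an $m\times u$ matrix ${\bf B}$ whose columns span
$\mathcal W$. The error is then ${\bf BR}$, where ${\bf R}$ is uniform
among the $A(n,u)$ matrices of size $u\times n$ and rank $u$. Among
these matrices, let $\mathcal E$ consist of those ${\bf R}$ for which
${\bf X}+{\bf BR}$ is ambiguous. Let $\mathcal D$ consist of those
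${\bf P}$ whose row space, paired with $\mathcal W$, confuses ${\bf
X}$.

Let ${\bf P}\in\mathcal D$. There is a codeword ${\bf X}'\ne{\bf X}$
with ${\bf X}'-{\bf X}={\bf B}'{\bf P}+{\bf BP}'$ for some ${\bf B}'$
and ${\bf P}'$. For every ${\bf T}\in\F^{u\times u}$,
\begin{equation}\label{eq:line}
 {\bf X}+{\bf B}({\bf P}'+{\bf TP})
 ={\bf X}'+({\bf BT}-{\bf B}'){\bf P}.
\end{equation}
Multiply ${\bf P}'+{\bf TP}$ by a right inverse of ${\bf P}$, and
${\bf BT}-{\bf B}'$ by a left inverse of ${\bf B}$. The results have
the form ${\bf T}+{\bf T}_1$ and ${\bf T}+{\bf T}_2$. By
Lemma~\ref{lemma:invertible}, both errors in (\ref{eq:line}) have rank
exactly $u$ for at least a fraction $1/28$ of all ${\bf T}$. For these
${\bf T}$, we have ${\bf P}'+{\bf TP}\in\mathcal E$.

Identify $\F^{u\times n}$ with $\mathrm{GF}(q^u)^n$ column by column.
The scalars of $\mathrm{GF}(q^u)$ then act by left multiplication, and
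they form an additive subgroup of $\F^{u\times u}$. In some coset of
this subgroup, at least a fraction $1/28$ of the matrices ${\bf T}$
satisfy ${\bf P}'+{\bf TP}\in\mathcal E$. As ${\bf T}$ runs over the
coset, ${\bf P}'+{\bf TP}$ runs over a line with direction ${\bf P}$.

Lemma~\ref{lemma:kakeya} now gives $|\mathcal E|\ge|\mathcal
D|/(2\cdot30^n)$. Divide by $A(n,u)$ and average over ${\bf X}$ and
$\mathcal W$. The received word is thus ambiguous with probability at
least $\epsilon(C;u)/(2\cdot30^n)$.
\end{IEEEproof}

\subsection{A robust Singleton bound}

We now consider erasures on one side only. In this subsection, $v$,
$s$, and $\sigma$ are integers with $1\le v\le\min\{s,\sigma\}$, and
$M=s+\sigma$. We are given a family $({\bf C}_i)_{i\in I}$ of $L=|I|$
matrices in $\F^{M\times s}$, with repetitions allowed. The family is
called linear if $I$ is a vector space over $\F$ and $i\mapsto{\bf
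C}_i$ is linear.

\begin{definition}\label{def:isolated}
A subspace $\mathcal W\subseteq\F^M$ \emph{isolates} $i\in I$ if there
is no $i'\ne i$ such that all columns of ${\bf C}_i-{\bf C}_{i'}$ lie
in $\mathcal W$. Let $\epsilon_b$ be the probability that a uniform
subspace of dimension $b$ does not isolate a uniform index, and let
$\epsilon=\epsilon_v$.
\end{definition}

Clearly $\epsilon_0\le\epsilon_1\le\cdots\le\epsilon_v$. If
$\epsilon=0$, the family has minimum distance greater than $v$, and
the Singleton bound gives $L\le q^{M(s-v)}$. That bound is proved by
erasing on the \emph{other} side of the matrices, about which a small
positive $\epsilon$ says nothing directly. We link the two sides
through the kernels of dual matrices.

For ${\bf Y}\in\F^{M\times s}$, let $\kappa({\bf Y})=M-\rk({\bf Y})$
be the dimension of its left kernel. Then $\kappa({\bf Y})\ge\sigma$,
and the right kernel has dimension $\kappa({\bf Y})-\sigma$. Counting
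independent tuples in either kernel, we obtain
\begin{align}
 q^{-Ms}\sum_{\bf Y}A(\kappa({\bf Y}),b)&=A(M,b)q^{-bs},
 \label{eq:left}\\
 q^{-Ms}\sum_{\bf Y}A(\kappa({\bf Y})-\sigma,v)&=A(s,v)q^{-Mv}.
 \label{eq:right}
\end{align}
Denote the value of (\ref{eq:left}) by $\mu_b$, and note that
$\mu_b\le q^{\sigma b}$. The next lemma constructs a weight that has
nearly these moments and is large at the zero matrix.

\begin{lemma}[Approximate moments]\label{lemma:moments}
Let $\eta=q^s\epsilon$ if the family is linear, and
$\eta=q^s\epsilon+2\sqrt{vq^s\epsilon}$ otherwise. There is a function
$h\ge0$ on $\F^{M\times s}$ such that $h({\bf
0})\ge(1-\epsilon)^2Lq^{-Ms}$ and, for $0\le b\le v$,
\[
 \Bigl|\sum_{\bf Y}A(\kappa({\bf Y}),b)\,h({\bf Y})-\mu_b\Bigr|
 \le4\eta\,q^{\sigma b}.
\]
\end{lemma}
\begin{IEEEproof}
Fix a nontrivial additive character $\chi$ of $\F$. For $J\subseteq
I$, let
\[
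 \phi_J({\bf Y})=(Lq^{Ms})^{-1/2}
 \sum_{i\in J}\chi\bigl(\mathrm{tr}({\bf Y}^T{\bf C}_i)\bigr).
\]
For a linearly independent tuple $w=({\bf w}_1,\ldots,{\bf w}_b)$ in
$\F^M$, let $I(w)$ be the set of indices isolated by its span. Let
$w^\perp$ be the space of the $q^{(M-b)s}$ matrices whose left kernel
contains $w$. The sum of $\chi(\mathrm{tr}({\bf Y}^T{\bf D}))$ over
${\bf Y}\in w^\perp$ equals $|w^\perp|$ if all columns of ${\bf D}$
lie in the span of $w$, and it is zero otherwise. Consequently,
\begin{equation}\label{eq:parseval}
 \sum_{{\bf Y}\in w^\perp}|\phi_J({\bf Y})|^2=q^{-bs}\frac{|J|}{L}
 \quad\mbox{for all }J\subseteq I(w).
\end{equation}

For $0\le b\le v$, define $h_b({\bf Y})$ as the average of
$|\phi_{I(w)}({\bf Y})|^2$ over the independent $b$-tuples $w$ in the
left kernel of ${\bf Y}$. Such tuples exist because $\kappa({\bf
Y})\ge\sigma\ge v$. We take $h=h_v$. The average of $|I(w)|$ over all
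independent $v$-tuples is $(1-\epsilon)L$, so the bound on $h({\bf
0})$ follows by convexity. Summing (\ref{eq:parseval}) over $w$ gives
\begin{equation}\label{eq:level}
 \sum_{\bf Y}A(\kappa({\bf Y}),b)\,h_b({\bf Y})=\mu_b(1-\epsilon_b).
\end{equation}

It remains to replace $h_b$ by $h_v$. For $0\le a<v$, let
$\delta_a=\epsilon_{a+1}-\epsilon_a$ and
\[
 D_a=\sum_{\bf Y}A(\kappa({\bf Y}),a+1)\,
 |h_a({\bf Y})-h_{a+1}({\bf Y})|.
\]
For an independent $(a+1)$-tuple $w$, let $w'$ consist of its first
$a$ vectors. Then $I(w)\subseteq I(w')$, and we put
$J(w)=I(w')\setminus I(w)$. If $w$ is uniform among the independent
tuples in the left kernel of ${\bf Y}$, then so is $w'$. Since
$\phi_{I(w')}=\phi_{I(w)}+\phi_{J(w)}$, we obtain
\begin{equation}\label{eq:defect}
 D_a\le\sum_w\sum_{{\bf Y}\in w^\perp}
 \bigl(|\phi_{J(w)}|^2+2|\phi_{J(w)}||\phi_{I(w)}|\bigr),
\end{equation}
where all functions are evaluated at ${\bf Y}$.

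Although $w$ does not isolate the indices in $J(w)$, the shorter tuple
$w'$ does. Moreover, $w^\perp\subseteq(w')^\perp$. Applying
(\ref{eq:parseval}) to $w'$ thus yields
\[
 \sum_w\sum_{{\bf Y}\in w^\perp}|\phi_{J(w)}|^2
 \le q^{-as}\sum_w\frac{|J(w)|}{L}=\mu_{a+1}q^s\delta_a.
\]
By (\ref{eq:level}) and the Cauchy--Schwarz inequality, the cross
terms in (\ref{eq:defect}) add up to at most
$2\mu_{a+1}\sqrt{q^s\delta_a}$. For a linear family, a subspace
isolates all indices or none. One of $I(w)$ and $J(w)$ is then empty,
and the cross terms vanish. As $\sum_a\delta_a\le\epsilon$, in both
cases we have
\begin{equation}\label{eq:total}
 \sum_{a=0}^{v-1}q^{-\sigma(a+1)}D_a\le\eta.
\end{equation}

Finally, for $b\le a<v\le\sigma\le k$,
\[
 \frac{A(k,a+1)}{A(k,b)}\ge\prod_{i=b}^a(q^\sigma-q^i)
 >K_qq^{\sigma(a+1-b)}.
\]
Writing $h_b-h_v=\sum_{a=b}^{v-1}(h_a-h_{a+1})$ and using
(\ref{eq:total}), we find
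\[
 \sum_{\bf Y}A(\kappa({\bf Y}),b)\,|h_b({\bf Y})-h_v({\bf Y})|
 \le K_q^{-1}\eta\,q^{\sigma b}.
\]
The result follows from (\ref{eq:level}), since
$\epsilon_b\le\epsilon\le\eta/2$ and $1/2+K_q^{-1}<4$.
\end{IEEEproof}

\begin{proposition}[Robust Singleton bound]\label{prop:robust}
Suppose that $L\ge2q^{M(s-v)}$, and let $\Delta=(M-v)s-\log_qL$. Then
\begin{equation}\label{eq:robust_general}
 \epsilon\ge\frac{1}{840^2\,v}\,q^{-2\Delta^+-v(v-1)-s}.
\end{equation}
If the family is linear, then
\begin{equation}\label{eq:robust_linear}
 \epsilon\ge\frac1{280}\,q^{-\Delta^+-v(v-1)/2-s}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
We may assume that $\epsilon\le1/8$ and $q^s\epsilon\le1$, since both
bounds hold otherwise. Take $h$ from Lemma~\ref{lemma:moments} and
consider
\[
 \Sigma=\sum_{\bf Y}A(\kappa({\bf Y})-\sigma,v)\,h({\bf Y}).
\]
By (\ref{eq:left}) and (\ref{eq:right}), the coefficients of
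Lemma~\ref{lemma:expansion} satisfy $\sum_bc_b\mu_b=A(s,v)q^{-Mv}$.
Lemmas~\ref{lemma:expansion} and~\ref{lemma:moments} therefore give
\[
 \Sigma\le A(s,v)q^{-Mv}+20\,\eta\,q^{v(v-1)/2}.
\]
On the other hand, all terms of $\Sigma$ are nonnegative, and the term
${\bf Y}={\bf 0}$ is at least $\frac34A(s,v)Lq^{-Ms}$. The hypothesis
on $L$ says that $q^{-Mv}\le\frac12Lq^{-Ms}$. Hence, by (\ref{eq:A}),
\[
 20\,\eta\,q^{v(v-1)/2}\ge\tfrac14A(s,v)Lq^{-Ms}
 >\tfrac14K_qq^{-\Delta}.
\]
Thus $\eta>q^{-\Delta-v(v-1)/2}/280$. For a linear family, this gives
(\ref{eq:robust_linear}). In all cases $\eta\le3\sqrt{vq^s\epsilon}$,
which gives (\ref{eq:robust_general}).
\end{IEEEproof}

When $v$ is close to $s$, a direct argument in the spirit of the
straight-line bound of \cite{sgb} does better.

\begin{lemma}\label{lemma:direct}
Under the hypothesis of Proposition~\ref{prop:robust}, every family
satisfies $\epsilon\ge\frac1{14}\,q^{-\Delta^+-v(s-v)-s}$.
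\end{lemma}
\begin{IEEEproof}
Let $j\ge0$ be the least integer with $q^{Ms-v^2-jv}\le L/2$. The
hypothesis gives $j\le M-v$, and minimality gives
$q^{jv}\le2q^{\Delta^++v(s-v)+v}$. Choose a uniform subspace $\mathcal
W'\subseteq\F^M$ of dimension $v+j$, and a uniform subspace $\mathcal
W\subseteq\mathcal W'$ of dimension $v$.

For each index $i$, record the first $v$ columns of ${\bf C}_i$ modulo
$\mathcal W'$, and its other columns in full. There are at most
$q^{Ms-v^2-jv}$ records, so at least half of the indices share their
record with another index. For two such indices, the columns of the
difference span a subspace of $\mathcal W'$ of dimension at most $v$.
It lies in $\mathcal W$ with probability at least ${v+j\brack
v}^{-1}>K_qq^{-jv}$. Since $\mathcal W$ is a uniform $v$-dimensional
subspace of $\F^M$, we get $\epsilon\ge K_qq^{-jv}/2$, and the bound
follows from $v\le s$.
\end{IEEEproof}

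\section{Performance of Rank Metric Codes}\label{sec:main}

We first record what is attainable. For an MRD code, let $P_0(u)$ be
the probability, under errors of rank $u$, that some other codeword is
at least as close to the received word as the transmitted one. This is
the error probability of minimum distance decoding with ties counted
as failures. The first statement below is the computation of
\cite{gy,gy2} with the decoding radius replaced by $u$. The second is
the usual random coding bound (see \cite{tan}).

\begin{lemma}\label{lemma:achievable}
An MRD code of minimum distance $d$, linear or not, satisfies
$P_0(u)=0$ for $2u<d$ and $P_0(u)<K_q^{-2}q^{-\Delta}$ for all $u\le
n$. Also, in every dimension there is a linear code $C$ with
$P(C;u)<K_q^{-1}q^{-\Delta}$.
\end{lemma}
\begin{IEEEproof}
Let ${\bf X}$ be sent, and let $r=d-1$ and $w\ge d$. By the Singleton
bound, at most $q^{m(w-r)}$ codewords ${\bf X}'$ have all rows of
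${\bf X}'-{\bf X}$ in a given subspace of dimension $w$. Hence at most
${n\brack w}q^{m(w-r)}<K_q^{-1}N_wq^{-mr}$ codewords lie at distance
$w$ from ${\bf X}$. The probability $\pi_w$ that the error lies within
distance $u$ of a given matrix of rank $w$ depends only on $w$, and
$\sum_wN_w\pi_w=V_u$. Therefore $P_0(u)\le K_q^{-1}V_uq^{-mr}$, and
(\ref{eq:V}) gives the bound. The case $2u<d$ follows from the
triangle inequality.

A uniform subspace $C$ of given dimension contains a given nonzero
matrix with probability at most $|C|q^{-mn}$. The average of $P(C;u)$
is thus at most $V_u|C|q^{-mn}<K_q^{-1}q^{-\Delta}$.
\end{IEEEproof}

We can now state our main result. Call an integer $v$
\emph{admissible} for $C$ and $u$ if
\[
 1\le v\le\min\{u,n-u\}\quad\mbox{and}\quad
 q^{v(m-n+v)}\ge2q^{\Delta},
\]
with $\Delta$ as in (\ref{eq:Delta}). Taking $v=\min\{u,n-u\}$ shows
that, for $1\le u<n$, an admissible integer exists if and only if
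\begin{equation}\label{eq:beyond}
 |C|\ge2q^{m(n-2u)^+}.
\end{equation}
For a linear code, (\ref{eq:beyond}) says exactly that $C$ exceeds the
Singleton bound for correcting all errors of rank at most $u$.

\begin{proposition}\label{prop:main}
Let $2\le u<n\le m$, and let $v$ be admissible for the code $C$ and
$u$. Then
\begin{align}
 P(C;u)&\ge2^{-6n-22}\,q^{-2\Delta^+-v(v-1)-(n-u)},
 \label{eq:main_general}\\
 P(C;u)&\ge2^{-5n-6}\,q^{-\Delta^+-v(n-u-v)-(n-u)}.
 \label{eq:main_direct}
\end{align}
If $C$ is linear, then also
\begin{equation}\label{eq:main_linear}
 P(C;u)\ge2^{-5n-11}\,q^{-\Delta^+-v(v-1)/2-(n-u)}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
Put $s=n-u$, $M=m-u+v$, and $\sigma=m-n+v$, so that $M=s+\sigma$ and
$v\le\min\{s,\sigma\}$. Generate the subspace $\mathcal W$ of
Definition~\ref{def:erasure} by first choosing a uniform $\mathcal
W_0$ of dimension $u-v$, and then a uniform $\mathcal
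W\supseteq\mathcal W_0$. Fix $\mathcal U$ and $\mathcal W_0$. Let
${\bf G}$ be an $M\times m$ matrix with right kernel $\mathcal W_0$,
and let ${\bf H}$ be an $n\times s$ matrix with left kernel $\mathcal
U$.

The image ${\bf G}\mathcal W$ is a uniform subspace of $\F^M$ of
dimension $v$. A matrix ${\bf D}$ belongs to $S(\mathcal U,\mathcal
W)$ if and only if all columns of ${\bf DH}$ lie in $\mathcal W$, that
is, all columns of ${\bf GDH}$ lie in ${\bf G}\mathcal W$. Thus
$(\mathcal U,\mathcal W)$ confuses ${\bf X}$ exactly when ${\bf
G}\mathcal W$ does not isolate the index ${\bf X}$ in the family
$({\bf GXH})_{{\bf X}\in C}$. This family is linear if $C$ is. We have
$(M-v)s=(m-u)(n-u)$ and
\[
 M(s-v)=(m-u)(n-u)-v(m-n+v).
\]
Hence the two definitions of $\Delta$ agree, and admissibility gives
$|C|\ge2q^{M(s-v)}$.

Proposition~\ref{prop:robust} and Lemma~\ref{lemma:direct} apply for
every $\mathcal U$ and $\mathcal W_0$, so their bounds hold for
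$\epsilon(C;u)$. We conclude by
Proposition~\ref{prop:errors_erasures}, using $30<2^5$ and $v<2^n$.
\end{IEEEproof}

For $u\ge n/2$ and $|C|\ge2$, the choice $v=n-u$ in
(\ref{eq:main_direct}) matches Lemma~\ref{lemma:achievable} up to a
factor $q^{O(n)}$. For general $u$, eliminating $v$ leaves bounds that
depend on the code only through $\Delta$.

\begin{proposition}\label{prop:gamma}
Let $2\le u<n\le m$ and $\gamma=1+n/(4m-2n)$. If $C$ satisfies
(\ref{eq:beyond}), then $P(C;u)\ge2^{-6n-22}q^{-2\gamma\Delta^+-n}$.
If $C$ is also linear, then
$P(C;u)\ge2^{-5n-11}q^{-\gamma\Delta^+-n}$.
\end{proposition}
\begin{IEEEproof}
Take the least admissible $v$. If $v\ge2$, then
$(v-1)(m-n+v-1)<\Delta+1$. Since $v\le n/2$, we also have
\[
 \frac{v-1}{2(m-n+v-1)}\le\gamma-1\le\frac12.
\]
Multiplying the two bounds gives $(v-1)^2/2\le(\gamma-1)\Delta^++1/2$.
Therefore $v(v-1)/2\le(\gamma-1)\Delta^++v/2$, which is also true for
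$v=1$. Substitute this in (\ref{eq:main_general}) and
(\ref{eq:main_linear}), and use $v\le u$.
\end{IEEEproof}

Our first consequence concerns square matrices just beyond the
Singleton bound.

\begin{corollary}\label{cor:square}
Let $m=n$ and $2\le t\le n/2$. Every linear code with more than
$q^{n(n-2t)}$ codewords satisfies
\[
 P(C;t)\ge2^{-5n-11}q^{-3t^2/2-n},
\]
and every code with at least $2q^{n(n-2t)}$ codewords satisfies
$P(C;t)\ge2^{-6n-22}q^{-3t^2-n}$. Some linear code with
$q^{n(n-2t)+1}$ codewords has $P(C;t)<K_q^{-1}q^{1-t^2}$.
\end{corollary}
\begin{IEEEproof}
Here $\gamma=3/2$ and $(n-t)^2-n(n-2t)=t^2$. Apply
Proposition~\ref{prop:gamma} and Lemma~\ref{lemma:achievable}.
\end{IEEEproof}

Next we bound the reliability function. Fix $q$ and let $n\to\infty$,
with $m\ge n$, $m/n\to\alpha<\infty$, and $u/n\to\omega\in(0,1)$. Put
\[
 R_0=\alpha(1-2\omega)^+,\qquad R_1=(\alpha-\omega)(1-\omega).
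\]
Let $E(R)$ be the upper limit of $-n^{-2}\log_q\min_CP(C;u)$, where
$C$ ranges over the codes with at least $q^{Rn^2}$ codewords. Define
$E_{\rm lin}(R)\le E(R)$ in the same way for linear codes. MRD codes
show that both are infinite for $R<R_0$.

\begin{corollary}\label{cor:reliability}
Let $R_0<R<R_1$, and let $\xi>0$ satisfy $\xi(\alpha-1+\xi)=R_1-R$.
Then
\begin{gather*}
 R_1-R\le E_{\rm lin}(R)\le R_1-R+\xi^2/2,\\
 E(R)\le2(R_1-R)+\xi^2.
\end{gather*}
If $\omega\ge1/2$, then $E(R)=E_{\rm lin}(R)=R_1-R$. If $\alpha>1$,
then $E_{\rm lin}(R)/(R_1-R)\to1$ as $R\to R_1$.
\end{corollary}
\begin{IEEEproof}
The lower bound is Lemma~\ref{lemma:achievable}. Since $R>R_0$, we
have $\xi<\min\{\omega,1-\omega\}$. For large $n$, some $v=\xi n+o(n)$
is therefore admissible for all the codes considered, and
(\ref{eq:main_general}) and (\ref{eq:main_linear}) give the upper
bounds. For $\omega\ge1/2$, use (\ref{eq:main_direct}) with
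$v=\min\{u,n-u\}$. The last claim follows from
$\xi\le(R_1-R)/(\alpha-1)$.
\end{IEEEproof}

A loss of order $n$ in the exponent of (\ref{eq:main_linear}) cannot
be avoided in general. Let $m\ge2n$ and $4\le2t<n$. Form $C$ by
stacking any word of a linear $(m-n)\times n$ MRD code of distance
$2t+1$ on any word of a linear $n\times n$ MRD code of distance $2t$.
For $u=t$ we have $\Delta=t(m-n+t)-n$, and $v=t$ is admissible. Two
errors of rank $t$ that differ by a codeword agree in their first
$m-n$ rows. If these rows are not all zero, the row spaces of the two
errors meet, so their difference has rank below $2t$ and must vanish.
Hence
\[
 P(C;t)\le\frac{A(n,t)}{A(m,t)}\le q^{-t(m-n)}=q^{-\Delta-n+t^2}.
\]

Finally, minimum distance decoding of an MRD code does not use the
rank of the error, while our lower bounds hold even if the decoder
knows it. The comparison therefore extends to errors of random rank.

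\begin{corollary}\label{cor:universal}
Consider any additive error, independent of the codeword, for which
matrices of equal rank are equiprobable. Let $P_0$ be the error
probability of an MRD code of minimum distance $d$, $3\le d\le n$,
under minimum distance decoding with ties counted as failures. Let $C$
be a code with at least as many codewords. Then every decoder for $C$
is unsuccessful with probability at least
$2^{-6n-34}q^{-n}P_0^{2\gamma}$. If $C$ is linear, this probability is
at least $2^{-5n-17}q^{-n}P_0^{\gamma}$.
\end{corollary}
\begin{IEEEproof}
Condition on the rank $u$ of the error. Since $\gamma\ge1$, Jensen's
inequality shows that it suffices to prove the bounds for $P(C;u)$
with $P_0(u)$ in place of $P_0$. For $2u<d$, we have $P_0(u)=0$.

For $d/2\le u<n$, we have $u\ge2$, and $|C|\ge q^{m(n-d+1)}$ implies
(\ref{eq:beyond}). The gap $\Delta$ of $C$ is at most that of the MRD
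code, so Lemma~\ref{lemma:achievable} gives $q^{-\Delta^+}\ge
P_0(u)/13$. The bounds follow from Proposition~\ref{prop:gamma}, as
$13^\gamma<2^6$.

For $u=n$, each received word is decoded to at most one codeword, so
$1-P(C;n)\le q^{mn}/(|C|N_n)<1/(K_q|C|)$. This is less than $1/2$,
because $|C|\ge q^m\ge8$.
\end{IEEEproof}

\end{document}
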